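# Commodity exchanges as strategy-proof processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an exchange process can lower no agent's utility at any time, converge to a Pareto efficient allocation, and make truthful revelation a dominant strategy for agents who foresee its whole course. We show that it can when exchanges take place in real time and agents discount at a common, known rate. The result holds for any number of agents and commodities, with income effects, on domains of smooth strictly concave utility functions that satisfy known bounds. It requires that an arbitrarily small and vanishing stock of commodities be left unassigned along the way. For quasi-linear utilities with bounded marginal values we give an explicit process which leaves nothing unassigned and uses only marginal rates of substitution along its path. On that domain we also determine the cost of incentive compatibility. With $n$ agents, $m$ commodities and discount rate $r$, and with temporary withholding allowed, the best worst-case rate of exponential convergence is exactly $r/(\min\{n,m\}-1)$.

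## 1. Introduction

The processes of Malinvaud (1970–1971, 1972) and of Drèze and de la Vallée Poussin (1971) lead an economy to efficiency through feasible allocations that everybody finds better and better. D'Aspremont and Tulkens (1980) derived two of them, "M70" and "MDP", from the gradient projection method. Both need information that only the agents possess, so one wants to know whether the agents will supply it.

The classical positive answers assume myopia. In particular, Fujigaki and Sato (1981) and Laffont and Maskin (1983) obtain dominant strategies, with public goods, for agents who maximize their instantaneous gain. Agents who look ahead to the outcome will in general misreport (Champsaur and Laroque 1982). The obstacle is the theorem of Hurwicz (1972), extended to any number of agents by Serizawa (2002): no allocation rule is strategy-proof, individually rational and efficient. Indeed, balanced strategy-proof rules are largely confined to trade at prices fixed in advance (Hagerty and Rogerson 1987; Barberà and Jackson 1995; Gerstgrasser et al. 2019). Efficient mechanisms for repeated trade rely on Bayesian incentives and on conditions on the evolution of private information (Athey and Segal 2013; Skrzypacz and Toikka 2015).

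We show here that the three requirements of monotonicity, convergence to efficiency and dominant strategies can be met together, without myopia, when agents enjoy the bundles they hold along the way and discount the future. The closest precedent concerns one buyer, one seller and one indivisible object: in the mediated bargaining of Čopič and Ponsatí (2008), delay plays the role of a probability of no trade. A discounted path is indeed formally a lottery. But the path must be monotone, so all agents must agree on the order of the allocations in that lottery. A lottery over posted prices does not in general have this property. With income effects, moreover, one cannot restore it by moving payments across dates.

Section 2 defines the economy and two domains of preferences. Section 3 contains the main result. For smooth strictly concave utilities subject to known bounds, it constructs a strategy-proof, monotone and convergent process from M70, at the cost of an arbitrarily small temporary stock. Section 4 gives, for quasi-linear utilities with bounded marginal values, an explicit and exactly balanced relative of MDP. Section 5 finds the highest speed compatible with strategy-proofness on the latter domain. Section 6 discusses the limits of these results.

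## 2. Exchange processes with farsighted agents

There are $n\ge2$ agents and $m\ge2$ commodities. Agent $i$ starts with a known bundle $x_i^0\in\mathbb R^m_{++}$, and $\omega=\sum_i x_i^0$. An allocation is *feasible* if each bundle lies in its consumption set and $\sum_i x_i\le\omega$. It is *balanced* if equality holds.

A *process* assigns to each announced profile $u=(u_1,\dots,u_n)$ a measurable path $x(t;u)$, $t\ge0$, of feasible allocations, with $x(0;u)=x^0$. Agents discount at a common known rate $r>0$. Writing $\mu$ for the probability measure $re^{-rt}dt$, the payoff of agent $i$ is $\int u_i(x_i(t))\,d\mu$. A process is

- *individually monotone* if $u_i(x_i(t;u))$ is nondecreasing in $t$, for all $i$ and $u$;
- *convergent* if $\lim_{t\to\infty}x(t;u)$ exists and is Pareto efficient, for all $u$;
- *strategy-proof* if, for all $i$, $u$ and every admissible announcement $u_i'$,

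$$\int u_i(x_i(t;u))\,d\mu\ \ge\ \int u_i(x_i(t;u_i',u_{-i}))\,d\mu .$$

Under individual monotonicity, a truthful agent never wishes to leave with his current bundle, whatever the others have announced.

**The general domain $\mathcal U$.** Fix $\eta>0$ and $K\ge1$, and put $Q=\prod_h[\eta,\omega_h+\eta]$ and $Q'=\prod_h[2\eta,\omega_h]$. The consumption set is $\mathbb R^m_{++}$, and $u_i$ is admissible if:

(i) it is $C^2$ and strictly concave;

(ii) on $Q$, its partial derivatives lie in $[1/K,K]$ and its Hessian has norm at most $K$;

(iii) every bundle $y\le\omega$ with $u_i(y)\ge u_i(x_i^0)$ lies in $Q'$.

Every economy of d'Aspremont and Tulkens with positive marginal utilities belongs to such a domain. The restriction is that the planner knows some valid $\eta$ and $K$.

**The quasi-linear domain $\mathcal Q$.** Fix $L>0$. Bundles satisfy $0\le x_i\le\omega$. Let $z_i\in\mathbb R^{m-1}$ be the net trade of $i$ in the commodities other than the numeraire, commodity 1. Admissible functions have the form

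$$u_i(x_i)=x_{i1}+\varphi_i(z_i),\qquad \varphi_i(0)=0,$$

where $\varphi_i$ is $C^2$, has a negative definite Hessian, and has partial derivatives in $(0,L]$. We assume $x^0_{i1}>L\sum_{h\ne1}\omega_h$, so that the payments below can always be made.

Norms are Euclidean unless otherwise stated.

## 3. A strategy-proof version of the "M70" process

In this section the domain is $\mathcal U$. The letters $c,C$ denote positive constants depending only on $n,m,x^0,\eta,K$. Let $v_i(y)=\nabla u_i(y)/\|\nabla u_i(y)\|$. On $Q$ this map is $C$-Lipschitz and takes values in the compact set

$$A=\{w\in\mathbb R^m:\|w\|=1,\ w_h\ge a\ \ \forall h\},\qquad a=1/(K^2\sqrt m).$$

With a bar denoting the average over agents, the M70 process is $\dot x_i=v_i-\bar v$.

Normalizing the gradients is what makes M70 monotone. It also makes it locally truthful. An agent who announces the unit vector $w$ moves by $(1-1/n)w$ plus a term he does not control, so his instantaneous gain is largest at $w=v_i$. Hylland and Zeckhauser (1979) use the same property of the sphere for public goods.

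We exploit this in three steps. First we define a reference path which follows M70 but keeps a small reserve. Next we show that any bundles close enough to this path can be arranged into a feasible monotone path. Finally we offer each agent menus, computed from the announcements of the others, from which he chooses such bundles. Menus of this kind give dominant strategies at the price of approximate feasibility (see, e.g., Kovalenkov 2002). Here the reserve absorbs the discrepancy.

### 3.1 The reference path

For $v\in A^n$ put

$$S(v)=\sum_j\|v_j-\bar v\|^2=\sum_j(1-v_j\cdot\bar v)=n(1-\|\bar v\|^2).$$

Fix an integer $p\ge4$ with $2pa\ge n+1$. For a small $\varepsilon>0$, define the *opening trade*

$$z_i(v)=\varepsilon S^{p-1}\Big[2p\big((v_i\cdot\bar v)v_i-\bar v\big)+Sv_i\Big]\in\mathbb R^m,\qquad S=S(v). \tag{1}$$

The use of a high power of the surplus is suggested by Fujigaki and Sato (1981).

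**Lemma 1** *For $v,v'\in A^n$:*

*(a) $v_i\cdot z_i(v)=\varepsilon S^p$, and $\sum_i z_{ih}(v)\le-\varepsilon S^p$ for every $h$;*

*(b) $v_i\cdot z_i(w,v_{-i})<v_i\cdot z_i(v)$ for every $w\in A$, $w\neq v_i$;*

*(c) $\|z_i(v)\|\le C\varepsilon S^{p-1}$ and $\|z_i(v)-z_i(v')\|\le C\varepsilon\max\{S(v),S(v')\}^{p-2}\|v-v'\|$.*

**Proof** (a) The first claim follows from $\|v_i\|=1$. For the second,

$$\sum_i\big((v_i\cdot\bar v)v_i-\bar v\big)=-\sum_i(1-v_i\cdot\bar v)v_i .$$

The coefficients $1-v_i\cdot\bar v$ are nonnegative and add up to $S$. Hence $\sum_i z_{ih}\le\varepsilon S^p(n-2pa)$.

(b) Let $S'=S(w,v_{-i})$. If $S'=0$, then $v_j=w\ne v_i$ for all $j\ne i$, so $S>0$ and the claim follows from (a). Suppose $S'>0$, and put $f=\frac1n\sum_{j\ne i}v_j$. Then $S-S'=2(w-v_i)\cdot f$. Since $v_i\cdot w<1$ and $w\cdot f\ge0$,

$$\begin{aligned}v_i\cdot z_i(w,v_{-i})&=\varepsilon S'^{\,p-1}\Big[2p\big((v_i\cdot w)(w\cdot f)-v_i\cdot f\big)+S'\,v_i\cdot w\Big]\\&<\varepsilon S'^{\,p-1}\big[p(S-S')+S'\big]\le\varepsilon S^p,\end{aligned}$$

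the last step by convexity of the $p$-th power.

(c) Both $S$ and the bracket in (1) are polynomials in $v$, and $A$ is bounded. ■

Given a profile $u$, write $v^0=(v_i(x_i^0))_i$, $S_0=S(v^0)$ and $z^0=z(v^0)$. If $S_0=0$, then $x^0$ is efficient. If $S_0>0$, define the *reference path* $\gamma(\theta)$, $\theta\in\mathbb R$, by

$$\gamma(\theta)=x^0+e^\theta z^0\quad(\theta\le0),\qquad \gamma'(\theta)=F(\gamma(\theta))\quad(\theta\ge0),$$

where

$$F_i(x)=v_i(x_i)-\frac1n\sum_jv_j(x_j)+\frac1n\Big(\omega-\sum_jx_j\Big). \tag{2}$$

Thus the opening trade creates a reserve, after which M70 operates while the reserve is handed back. The parameter $\theta$ is not time. Put

$$\sigma=\varepsilon S_0^p,\qquad b(\theta)=\sigma e^{-|\theta|},\qquad R(\theta)=\begin{cases}C_1/S_0,&\theta\le0,\\ C_1e^\theta/\sigma,&\theta>0,\end{cases}$$

with $C_1\ge n$ a large constant. We take $\varepsilon$ so small that $\varepsilon n^{p-1}\le1$ and $\|z_i(v)\|\le\eta$ on $A^n$. Then $R$ is nondecreasing, $R\ge1$, and $x_i^0+\lambda z_i(v)\in Q$ for $0\le\lambda\le1$.

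**Lemma 2** *For $\varepsilon$ small enough, uniformly on $\mathcal U$, the reference path is defined on $\mathbb R$ and $\gamma_i(\theta)\in Q'$. Each component of $\omega-\sum_i\gamma_i(\theta)$ lies between $b(\theta)$ and $C\varepsilon e^{-|\theta|}$. For $\theta\ne0$,*

$$\frac{d}{d\theta}u_i(\gamma_i(\theta))\ge\frac{b(\theta)}{nK},\qquad\|\gamma_i'(\theta)\|\le R(\theta)b(\theta). \tag{3}$$

*Finally, $\gamma(\theta)$ converges as $\theta\to\infty$ to a Pareto efficient allocation $\gamma(\infty)$.*

**Proof** For $\theta\le0$, Lemma 1 gives

$$v_i(\gamma_i)\cdot z_i^0\ge\sigma-C\|z_i^0\|^2\ge\sigma-C\varepsilon^2S_0^{2p-2}\ge\sigma/2$$

when $\varepsilon$ is small. Together with Lemma 1(c), this yields (3) for $\theta<0$.

Let $\zeta=-\sum_iz_i^0$, so that $\sigma\le\zeta_h\le C\varepsilon$. As long as the path remains in $Q^n$, summing (2) shows that the reserve $\omega-\sum_i\gamma_i$ equals $e^{-|\theta|}\zeta$. For $\theta>0$ we then have

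$$\frac d{d\theta}u_i(\gamma_i)\ge\frac{1-v_i\cdot\bar v}{K}+\frac{b(\theta)}{nK}. \tag{4}$$

Utilities therefore increase, and by (iii) each $\gamma_i$ stays in $Q'$. So the solution exists for all $\theta$. Since $F$ is bounded on $Q^n$, (3) holds for $\theta>0$ as well.

Summing (4) over $i$ shows that $S$ is integrable along the path on $[0,\infty)$. Hence some accumulation point is balanced and has $S=0$, and is therefore efficient. Any other accumulation point would be feasible and give the same utilities. By strict concavity the midpoint of the two would Pareto dominate them, which is impossible. ■

### 3.2 The timing of exchanges

Put $\kappa=1/(15n)$ and

$$g(\theta)=\frac{\kappa}{R(\theta+1)},\qquad \Delta(\theta)=\frac{b(\theta)g(\theta)}{e\,nK^2\sqrt m}.$$

The number $\Delta(\theta)$ is the error that can be tolerated at the point $\theta$ of the reference path.

**Lemma 3** *Let $S_0>0$. Consider countably many "slots" $s$, with weights $\lambda_s>0$ adding up to one and parameters $\theta_s$ that are unbounded above. Suppose that bundles $y_{is}\in Q$ satisfy*

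$$\|y_{is}-\gamma_i(\theta_s)\|\le\Delta(\theta_s)\qquad\forall i,s. \tag{5}$$

*Then there is a feasible, individually monotone path which starts at $x^0$, converges to $\gamma(\infty)$, and in which each agent $i$ holds the bundles $y_{is}$ on disjoint time intervals of $\mu$-measure $\lambda_s$. At most $C\varepsilon$ of each commodity is ever unassigned.*

**Proof**

1. *Ordering.* The function $u_i$ is $K\sqrt m$-Lipschitz on $Q$, and $b$ changes by a factor of at most $e$ over a unit interval. So (3) and (5) give

$$u_i\big(\gamma_i(\theta_s-g(\theta_s))\big)\le u_i(y_{is})\le u_i\big(\gamma_i(\theta_s+g(\theta_s))\big).$$

In particular $u_i(y_{is})>u_i(x_i^0)$. Let $\preceq_i$ order the slots by $u_i(y_{is})$, with ties broken by a fixed enumeration. Since $u_i\circ\gamma_i$ is strictly increasing,

$$s\preceq_is'\ \Longrightarrow\ \theta_s-g(\theta_s)\le\theta_{s'}+g(\theta_{s'}). \tag{6}$$

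Measure time by $q=1-e^{-rt}$, which turns $\mu$ into Lebesgue measure on $[0,1)$. Give agent $i$ the bundle $y_{is}$ when

$$\sum_{s'\prec_is}\lambda_{s'}<q<\sum_{s'\preceq_is}\lambda_{s'}.$$

These intervals are disjoint and have total length one. So the allocation is defined on a set of dates of full measure, and is individually monotone there.

2. *Feasibility.* At such a date $q$, different agents may be in different slots $s_1,\dots,s_n$. Let $\theta=\theta_{s_i}$ be the largest of their parameters, and take any $j$. The set $\{s:s_i\preceq_is\}$ has weight greater than $1-q$, and the set $\{s:s\preceq_js_j\}$ has weight greater than $q$. They therefore share a slot $s$. By (6),

$$\theta-g(\theta)\le\theta_s+g(\theta_s),\qquad\theta_s-g(\theta_s)\le\theta_{s_j}+g(\theta_{s_j}).$$

As $g\le\kappa<1/4$, both $\theta_s$ and $\theta_{s_j}$ exceed $\theta-1$. Hence $g$ is at most $\kappa/R(\theta)$ at all three points, and $0\le\theta-\theta_{s_j}\le4\kappa/R(\theta)$. By (3) and (5),

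$$\|y_{js_j}-\gamma_j(\theta)\|\le\kappa e\,b(\theta)+4\kappa e\,b(\theta)\le b(\theta)/n .$$

The total discrepancy is thus at most $b(\theta)$ in each commodity. Lemma 2 gives both feasibility and the bound on the unassigned stock.

3. *Convergence.* Fix a slot $s$. From some date on, agent $i$ occupies only slots $s'\succeq_is$, and for these $\theta_{s'}\ge\theta_s-1$ by (6). So the parameter of his current slot tends to infinity. Since $\Delta(\theta)\to0$, his bundle tends to $\gamma_i(\infty)$.

4. *Remaining dates.* Put $x(0)=x^0$. At any other date not yet covered, take an accumulation point of the allocations at covered dates decreasing to it. All the properties above are preserved. ■

### 3.3 The menus

Fix $\varepsilon$ as in Lemma 2. In the next proof the constants may also depend on $\varepsilon$. Giving later choices so little weight that they hardly disturb earlier ones is a device in the spirit of Abreu and Matsushima (1992).

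**Lemma 4** *For every integer $T\ge1$ there are positive weights $\lambda_0,\dots,\lambda_J$, adding up to one and independent of the profile, together with parameters $\theta_k(u)$ and bundles $y_{ik}(u)\in Q$, such that:*

*(a) $\sum_k\lambda_ku_i(y_{ik}(u))\ge\sum_k\lambda_ku_i(y_{ik}(u_i',u_{-i}))$ for all $i,u,u_i'$;*

*(b) if $S_0=0$, every $y_{ik}$ equals $x_i^0$, and if $S_0>0$, then $\|y_{ik}-\gamma_i(\theta_k)\|\le\Delta(\theta_k)$;*

*(c) $\theta_J=T$ whenever $S_0\ge3/T$.*

**Proof** We shall choose $\rho\in(0,1/e)$ small, then $J$ large, then $\beta\in(0,1/2)$ small. These choices depend on $T$ but not on $i$ or $u$. Let $\lambda_k$ be proportional to $\beta^k$.

Let $\Theta(S)$ equal $\log\rho$ for $S\le2/T$, equal $T$ for $S\ge3/T$, and be affine in between. With $\Theta=\Theta(S_0)$, put

$$\theta_0=\log\rho,\qquad\theta_k=\min\{\Theta,0\}+\frac kJ\max\{\Theta,0\}\quad(1\le k\le J).$$

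This gives (c).

1. *The menu of agent $i$.* An item is a sequence $(w_0,\dots,w_J)\in A^{J+1}$. Put

$$\hat v=(w_0,v^0_{-i}),\qquad\hat\Theta=\Theta(S(\hat v)),\qquad d=\max\{\hat\Theta,0\}/J .$$

Let $F^w$ be the field (2) with $v_i(x_i)$ replaced by $w$ wherever it occurs, and let $\Pi$ be the projection on $Q^n$. Define auxiliary allocations by

$$\xi^0=x^0+e^{\min\{\hat\Theta,0\}}z(\hat v),\qquad\xi^k=\Pi\big(\xi^{k-1}+d\,F^{w_k}(\xi^{k-1})\big).$$

The bundles of the item are $y_0=x_i^0+\rho z_i(\hat v)$ and $y_k=\xi_i^k$ for $k\ge1$. They are continuous in $(w_0,\dots,w_J)$ and involve only $u_{-i}$.

Let $(y_{ik}(u))_k$ be the bundles of an item that maximizes $\sum_k\lambda_ku_i(y_k)$. Then (a) holds, because another announcement only selects another item of the same menu.

It remains to prove (b) for an optimal item. Changing $w_k$ leaves the earlier bundles unchanged. The later weights add up to at most $2\beta\lambda_k$, and $u_i$ varies by at most $C$ on $Q$. Consequently,

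$$\text{no change of }w_k\text{ alone raises }u_i(y_k)\text{ by more than }C\beta. \tag{7}$$

2. *The first choice.* Write $z_i(w)$ for $z_i(w,v^0_{-i})$. Let $z^*$ maximize $u_i(x_i^0+\rho z)$ on the convex hull of $\{z_i(w):w\in A\}$, and put $w^*=v_i(x_i^0+\rho z^*)\in A$. The first order condition says that $z^*$ maximizes $w^*\cdot z$ on this hull. By Lemma 1(b), $z^*=z_i(w^*)$. Concavity then gives

$$u_i(x_i^0+\rho z^*)-u_i(x_i^0+\rho z_i(w))\ge\frac\rho K\,w^*\cdot\big(z_i(w^*)-z_i(w)\big). \tag{8}$$

The right side is positive for $w\ne w^*$. By compactness of $A$ it has a positive lower bound over all $(w,w^*,v^0_{-i})$ with $\|w-w^*\|\ge\rho$. So (7) implies $\|w_0-w^*\|\le\rho$ once $\beta$ is small.

Put $S_*=S(w^*,v^0_{-i})$. By Lemma 1(c),

$$\|w^*-v_i^0\|\le C\rho S_*^{p-1},\qquad\text{hence}\qquad\|w_0-v_i^0\|\le C\rho. \tag{9}$$

Also $|S_*-S_0|\le C\rho S_*$, so that $S_*\le2S_0$ for small $\rho$.

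3. *The case $S_0\le1/T$.* For small $\rho$, both $S(\hat v)$ and $S_*$ are at most $2/T$. An item beginning with $w_0$ or with $w^*$ then has $\hat\Theta=\log\rho$, and all its bundles equal its first one. By (8), optimality forces $w_0=w^*$. If $S_0=0$, then $S_*=0$ and all the bundles equal $x_i^0$. Otherwise every $\theta_k$ equals $\log\rho$, and Lemma 1(c) with (9) gives

$$\|y_k-\gamma_i(\theta_k)\|=\rho\|z_i(w^*)-z_i^0\|\le C\rho^2S_0^{2p-3}.$$

On the other hand $\Delta(\log\rho)=c\rho S_0^{p+1}$. Since $p\ge4$ and $S_0\le n$, (b) holds for small $\rho$, however small $S_0$ may be.

4. *The case $S_0>1/T$.* Now $\Delta(\theta)\ge c_T\min\{1,e^\theta\}$ for $\theta\le T$, where $c_T>0$ does not depend on $u,\rho,J,\beta$. By (9), the error in slot 0 is at most $C\rho^2$, which is below $c_T\rho$ for small $\rho$. Again by (9),

$$|\hat\Theta-\Theta|\le\delta_\rho:=CT\rho\,(T+|\log\rho|),$$

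and $\delta_\rho\to0$ as $\rho\to0$.

Suppose first that $\Theta\le-1$. For small $\rho$ we have $\hat\Theta\le0$. For $k\ge1$, therefore, $\theta_k=\Theta$ and $y_k=x_i^0+e^{\hat\Theta}z_i(\hat v)$. The error is at most $C(\delta_\rho+\rho)e^\Theta$, and (b) holds for small $\rho$.

Suppose next that $\Theta>-1$. Then $\Delta(\theta_k)\ge c_T/e$ for $k\ge1$, so it is enough to make the errors uniformly small. Put

$$\hat\theta_k=\min\{\hat\Theta,0\}+kd,\qquad E_k=\|\xi^k-\gamma(\hat\theta_k)\|.$$

For $k\ge1$ we have $|\hat\theta_k-\theta_k|\le\delta_\rho$, and $\gamma$ is $C$-Lipschitz. So it suffices to bound $E_k$. By (9), $E_0\le C\rho$, which settles the case $d=0$.

Let $0<d\le T/J\le1$. If $E_{k-1}\le\eta/2$ and $J$ is large, the projection at step $k$ is inactive for every choice $w$ at that step. The utility of the resulting bundle is then

$$d\,(1-1/n)\,\nabla u_i(\xi_i^{k-1})\cdot w+(\text{a term independent of }w)+O(d^2).$$

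Compare $w_k$ with $v_i(\xi_i^{k-1})$ in (7). As both are unit vectors, we obtain

$$d\,\|w_k-v_i(\xi_i^{k-1})\|^2\le C(d^2+\beta).$$

Thus $\xi^k$ differs from the Euler step $\xi^{k-1}+dF(\xi^{k-1})$ by at most $C(d^{3/2}+\sqrt\beta)$. Since $F$ is bounded and Lipschitz on $Q^n$,

$$E_k\le(1+Cd)E_{k-1}+C(d^{3/2}+\sqrt\beta).$$

By induction,

$$E_k\le Ce^{CT}\big(\rho+T^{3/2}J^{-1/2}+J\sqrt\beta\big),$$

provided the right side is at most $\eta/2$. Choosing $\rho$, $J$ and $\beta$ in this order makes it as small as required. ■

### 3.4 The process

**Proposition 1** *On every domain $\mathcal U$, and for every sufficiently small $\varepsilon>0$, there is a process which is strategy-proof, individually monotone and convergent. It never leaves more than $C\varepsilon$ of any commodity unassigned, where $C$ does not depend on $\varepsilon$ or on the profile. For each profile, its limit tends to the limit of the M70 process as $\varepsilon\to0$.*

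**Proof** Apply Lemma 4 for $T=1,2,\dots$. Take as slots the pairs $(T,k)$, multiplying the weights of the $T$-th family by $2^{-T}$. If $S_0=0$, let the path stay at the efficient allocation $x^0$. If $S_0>0$, parts (b) and (c) of Lemma 4 verify the hypotheses of Lemma 3, and we use the path provided there. The resulting process is feasible, individually monotone and convergent, with the stated bound on the stock.

Whatever agent $i$ announces, his payoff is the weighted sum of his true utilities over his slots. The weights are fixed, and the order in which the slots are visited does not matter. By Lemma 4(a), the truth maximizes the contribution of every family $T$. So the process is strategy-proof.

For the last claim, fix $u$ with $S_0>0$; the other case is trivial. The solution of $x'=F(x)$ starting at $x^0$ is balanced, so it is the M70 solution $x^M(\theta)$. As in Lemma 2, it is individually monotone and has an efficient limit $x^M(\infty)$. As $\varepsilon\to0$, we have $\gamma(\theta)\to x^M(\theta)$ for each $\theta\ge0$. By monotonicity along $\gamma$, every accumulation point of $\gamma(\infty)$ gives each agent at least the utility of $x^M(\theta)$ for all $\theta$, and hence that of $x^M(\infty)$. Such a point is feasible, so by efficiency and strict concavity it equals $x^M(\infty)$. ■

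## 4. A strategy-proof version of the "MDP" process

On the domain $\mathcal Q$ a much simpler construction is available. Let $Z$ be the compact convex set of net trades $z=(z_i)$ in the nonnumeraire commodities that respect the consumption sets and satisfy $\sum_iz_i=0$. Put

$$\Phi(z)=\sum_i\varphi_i(z_i),\qquad\Phi^*=\max_Z\Phi .$$

The *waste* at a feasible allocation $x$ is $\Phi^*-\sum_i[u_i(x_i)-u_i(x_i^0)]$. It is nonnegative, it counts any unassigned numeraire, and an allocation with zero waste is efficient.

Let $\nu$ be a norm with $\nu(z)\ge\|z\|$, let $D=\max_Z\nu$, and let $k\ge1$. We impose on trade a notional tax which declines over time:

$$\tau(t)=\tau_0e^{-rt/k},\qquad\tau_0=L\sqrt{n(m-1)}.$$

Let $z(t)$ be the unique solution of

$$W(t)=\max_{z\in Z}\ \{\Phi(z)-\tau(t)\nu(z)\}. \tag{10}$$

**Lemma 5** *The path $z(t)$ is Lipschitz, starts at $0$, and converges to the maximizer of $\Phi$. The surplus $\Phi(z(t))$ is nondecreasing, and $\Phi(z(t))\ge W(t)\ge\Phi^*-D\tau(t)$. Moreover,*

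$$\int\tau\,\nu(z)\,d\mu=k\int W\,d\mu,\qquad\int\Phi(z)\,d\mu=(k+1)\int W\,d\mu. \tag{11}$$

**Proof** Since $\Phi(z)\le\tau_0\|z\|$, we have $z(0)=0$ and $W(0)=0$. Let $z,z'$ solve (10) for $\tau>\tau'$. The function $\Phi$ is strongly concave on $Z$, so adding the two optimality inequalities gives, for some $\alpha>0$,

$$\alpha\|z-z'\|^2\le(\tau-\tau')\big(\nu(z')-\nu(z)\big).$$

This proves the Lipschitz property and shows that $\nu(z')\ge\nu(z)$. Optimality of $z'$ then gives $\Phi(z')\ge\Phi(z)$. Inserting the maximizer of $\Phi$ in (10) gives the lower bound on $W$, and convergence follows.

By the envelope theorem, $W'(t)=(r/k)\,\tau(t)\nu(z(t))$. Integrating by parts,

$$\int W\,d\mu=\int_0^\infty W'(t)e^{-rt}dt=\frac1k\int\tau\,\nu(z)\,d\mu .$$

Since $\Phi(z)=W+\tau\nu(z)$, both identities follow. ■

Now take $k=n-1$ and the Euclidean norm, and divide the surplus equally:

$$x_{i1}(t)=x_{i1}^0-\varphi_i(z_i(t))+\frac1n\Phi(z(t)). \tag{12}$$

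The tax is never collected. It only regulates the pace of trade.

To see the relation with MDP, write $\pi_i=\nabla\varphi_i$ for the marginal rates of substitution. Whenever $z(t)\ne0$ is interior, the first order conditions of (10) read

$$z_i=\frac{\|z\|}{\tau}(\pi_i-\bar\pi),\qquad\sum_i\|\pi_i-\bar\pi\|^2=\tau^2 .$$

So the cumulated trade, rather than its rate of change, follows the MDP direction. Differentiating (12) gives, almost everywhere, the MDP rule for the numeraire with equal shares:

$$\dot x_{i1}=-\pi_i\cdot\dot z_i+\frac1n\sum_j\pi_j\cdot\dot z_j. \tag{13}$$

**Proposition 2** *On $\mathcal Q$, the process (10), (12), with $k=n-1$ and the Euclidean norm, is balanced at all dates, strategy-proof, individually monotone and convergent. Its waste at date $t$ is at most $D\tau_0e^{-rt/(n-1)}$. Its path up to any date is determined by the marginal rates of substitution along that part of the path.*

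**Proof** Summing (12) gives balance. Each agent's gain is $\Phi(z(t))/n$, so monotonicity, convergence and the bound on waste follow from Lemma 5. The first order conditions characterize $z(t)$, and (13) then determines the numeraire. This proves the last claim.

Suppose that $i$ announces $\hat\varphi_i$. Denote the resulting objects by hats, and keep $\Phi$ for the sum that contains his true function. His true gain at date $t$ is

$$\varphi_i(\hat z_i)-\hat\varphi_i(\hat z_i)+\frac1n\hat\Phi(\hat z)=\Phi(\hat z)-\frac{n-1}n\hat\Phi(\hat z).$$

Applied to the announced profile, (11) gives $\frac{n-1}n\int\hat\Phi(\hat z)\,d\mu=\int\tau\|\hat z\|\,d\mu$. His discounted gain is therefore

$$\int\big[\Phi(\hat z)-\tau\|\hat z\|\big]\,d\mu\le\int W\,d\mu,$$

with equality when he tells the truth. ■

The argument is that of Groves (1973), applied to whole paths. For two traders with linear valuations, $\tau$ is uniformly distributed under $\mu$ and acts like the random spread of Zhang (2021). Equal shares and a speed depending on $n$ also appear, for myopic agents, in Fujigaki and Sato (1981).

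## 5. The speed limit for strategy-proof processes

The rate $r/(n-1)$ is low when there are many agents. If numeraire may be withheld for a while, the relevant number turns out to be the size of the largest group whose trade cannot be broken into smaller ones. Put

$$k=\min\{n,m\}-1,\qquad\nu(z)=\sum_i\|z_i\|,$$

and let $W_{-i}(t)$ be the value of (10) under the additional constraint $z_i=0$.

**Lemma 6** *At every date, $W\le\sum_i(W-W_{-i})\le(k+1)W$.*

**Proof** The functions $f_j(z_j)=\varphi_j(z_j)-\tau\|z_j\|$ are concave and vanish at $0$. Let $z^{(i)}$ attain $W_{-i}$. The trades $\frac1{n-1}\sum_{i\ne j}z_j^{(i)}$, $j=1,\dots,n$, form an element of $Z$. By concavity its value is at least $\frac1{n-1}\sum_iW_{-i}$. This proves the first inequality.

Let $z$ attain $W$. The cone $\{\alpha\in\mathbb R^n_+:\sum_j\alpha_jz_j=0\}$ is defined by $m-1$ equations, so its extreme rays have at most $\min\{n,m\}=k+1$ nonzero coordinates. Write $(1,\dots,1)=\sum_s\alpha^s$ with each $\alpha^s$ on an extreme ray, and put $W^s=\sum_j\alpha_j^sf_j(z_j)$. Then $\sum_sW^s=W$.

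If $\alpha$ is the sum of some of the $\alpha^s$, then $(\alpha_jz_j)_j\in Z$, and by concavity its value is at least the sum of the corresponding $W^s$. Omitting a single $s$ shows that $W^s\ge0$. Omitting all $s$ with $\alpha_i^s>0$ shows that

$$W-W_{-i}\le\sum_{s:\,\alpha_i^s>0}W^s .$$

Summing over $i$ counts each $W^s$ at most $k+1$ times. ■

**Proposition 3** *Let $k=\min\{n,m\}-1$. There are constants $c,C>0$, depending only on $n,m,x^0,L$, with the following properties.*

*(a) Some strategy-proof, individually monotone and convergent process on $\mathcal Q$ has waste at most $Ce^{-rt/k}$ at every profile and every date $t$. At each profile it is balanced from a finite date on.*

*(b) For every strategy-proof and individually monotone process on $\mathcal Q$ and every date $t$, there is a profile at which the waste at date $t$ is at least $ce^{-rt/k}$.*

**Proof**

1. *Attainability.* Use the trades (10). If $\Phi^*=0$, stay at $x^0$. Otherwise put

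$$V_i=\int(W-W_{-i})\,d\mu\ge0,\qquad V=\sum_iV_i .$$

These are the pivotal payoffs of Clarke (1971). By Lemma 6 and (11),

$$0<\int W\,d\mu\le V\le\int\Phi(z)\,d\mu .$$

Choose a finite $t_0$ with $\int_{t\ge t_0}\Phi(z)\,d\mu=V$, and set

$$x_{i1}(t)=x^0_{i1}-\varphi_i(z_i(t))+\frac{V_i}V\,\Phi(z(t))\,\mathbf 1_{\{t\ge t_0\}} .$$

The process is feasible, individually monotone, convergent, and balanced from $t_0$ on. An agent who announces $\hat\varphi_i$ obtains the discounted gain

$$\int[\varphi_i(\hat z_i)-\hat\varphi_i(\hat z_i)]\,d\mu+\hat V_i=\int[\Phi(\hat z)-\tau\nu(\hat z)]\,d\mu-\int W_{-i}\,d\mu .$$

The truth maximizes the first integral on the right, and the second does not depend on his announcement.

From $t_0$ on, the waste is at most $D\tau(t)$. Before $t_0$ it equals $\Phi^*$. Now $W\ge\Phi^*/2$ whenever $\tau\le\Phi^*/(2D)$, and these dates have $\mu$-measure $(\Phi^*/(2D\tau_0))^k$. Hence

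$$\Phi^*e^{-rt_0}\ge V\ge\frac{\Phi^*}2\Big(\frac{\Phi^*}{2D\tau_0}\Big)^k ,$$

so that $\Phi^*\le4D\tau(t_0)$. The waste is thus at most $4D\tau(t)$ at all dates. This proves (a).

2. *A family of economies.* Fix $\bar q>0$ below every $x_{ih}^0$. Number the coordinates of $z_j$ from $1$ to $m-1$, write $y^\pm=\max\{\pm y,0\}$, and put $\psi(z_j)=-\frac L2\sum_hz_{jh}^-$. Agent $i\le k$ is a seller of the $i$-th of these commodities, and agent $k+1$ wants all $k$ of them together:

$$\varphi_i=\psi+(L/2-c_i)\,q_i,\qquad q_i=\min\{\bar q,z_{ii}^-\}\qquad(i\le k),$$

$$\varphi_{k+1}=\psi+v\,q_{k+1},\qquad q_{k+1}=\min\{\bar q,z_{k+1,1},\dots,z_{k+1,k}\}.$$

Every other agent has $\varphi_j=\psi$. For $c_i,v\in[0,L/2]$ these functions are concave, with slopes in $[0,L]$.

Put $w=v-\sum_ic_i$, and let $\sum_jz_j\le0$. For $i\le k$, the terms of the functions $\psi$ in coordinate $i$, together with the term $(L/2-c_i)q_i$, add up to at most $-c_i\sum_jz_{ji}^-\le-c_iq_{k+1}^+$. Therefore $\Phi(z)\le w\,q_{k+1}^+$. In particular $\Phi^*=w\bar q$ when $w\ge0$.

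Apply this bound after raising one $c_i$ by $w$, or after lowering $v$ by $w$. Provided the modified parameters remain in $[0,L/2]$, we obtain

$$\Phi(z)\le w\,q_i(z_i)\qquad(i=1,\dots,k+1). \tag{14}$$

For an integer $P\ge1$, let $\delta=L/((4k+2)P)$. Consider the grid of vectors $\alpha$ of $k+1$ nonnegative integers whose *level* $\ell=\sum_i\alpha_i-P$ lies in $\{0,\dots,P-1\}$. To $\alpha$ associate

$$c_i=\delta(2P-\alpha_i),\qquad v=\delta(2kP+\alpha_{k+1}-P+1).$$

Then $w=\delta(\ell+1)$, and $c_i$, $c_i+w$, $v$, $v-w$ all lie in $[0,L/2]$. Raising $\alpha_i$ by one adds $\delta q_i$ to $\varphi_i$ and changes no other function.

3. *Incentive constraints.* Each of these finitely many functions is a uniform limit of admissible ones: mollify it, mix it with a fixed admissible function, and subtract the value at $0$. Apply the given process to the approximating profiles. Along a subsequence, the discounted gain of agent $i$ at $\alpha$ and the discounted mean of $q_i$ converge, to $V_i(\alpha)$ and $Q_i(\alpha)$ say.

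Put $H(\alpha)=\sum_{j=1}^nV_j(\alpha)/w$. Monotonicity gives $V_j\ge0$. Feasibility bounds the total gain at each date by $\Phi(z)$, so (14) gives

$$0\le H(\alpha)\le Q_i(\alpha)\le\bar q\qquad(i\le k+1).$$

For neighbouring grid points, strategy-proofness gives

$$V_i(\alpha+\mathbf e_i)\ge V_i(\alpha)+\delta Q_i(\alpha)\ge V_i(\alpha)+\delta H(\alpha),$$

where $\mathbf e_i$ is the $i$-th unit vector. Iterating and summing over $i$, we find for $\alpha$ of level $\ell$

$$(\ell+1)H(\alpha)\ge\sum_{i=1}^{k+1}\sum_{j\ge1}H(\alpha-j\mathbf e_i), \tag{15}$$

where only grid points are counted.

4. *Counting.* Let $B_\ell$ be the sum of $H$ over the levels $0,\dots,\ell$. Sum (15) over the points of level $\ell\ge1$. Each point of lower level appears exactly once for each $i$, so

$$(\ell+1)(B_\ell-B_{\ell-1})\ge(k+1)B_{\ell-1}.$$

The grid has at most $(2P)^{k+1}$ points. Hence

$$\bar q\,(2P)^{k+1}\ge B_{P-1}\ge B_0\prod_{\ell=1}^{P-1}\frac{\ell+k+2}{\ell+1}\ge B_0\,\frac{P^{k+1}}{(k+2)!}.$$

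Level $0$ contains at least $P^k/k!$ points. At one of them, therefore,

$$H(\alpha)\le\bar q\,C_kP^{-k},\qquad C_k=2^{k+1}k!\,(k+2)! .$$

Given $t$, take $P=\lceil(4C_ke^{rt})^{1/k}\rceil$. At this point $\alpha$ we have $\Phi^*=\delta\bar q$, while the total discounted gain is at most $e^{-rt}\delta\bar q/4$. By monotonicity, the total discounted gain is at least $e^{-rt}$ times the total gain at date $t$. So at a sufficiently close admissible profile, the waste at date $t$ is at least $\delta\bar q/2\ge ce^{-rt/k}$. This proves (b). ■

## 6. Concluding remarks

In the theory of gradient processes the unit of time is arbitrary, and any process can be made faster by multiplying its right hand side by a constant. Strategy-proofness removes this freedom. On the quasi-linear domain, Proposition 3 shows that no date can be set by which all economies will have reached efficiency, which is the form that Hurwicz's theorem takes here. Every economy can nevertheless be brought to efficiency in the limit, at a worst-case rate fixed by the agents' impatience and by the number of parties that a trade may require.

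The efficiency obtained is that of the limit, as is usual for these processes. The path as a whole is not efficient in discounted terms, since the delay is what deters misreporting. We have also assumed throughout that the planner knows the discount rate and can commit to the process.

The constructions differ in what d'Aspremont and Tulkens call operationality. The process of Section 4 is continuous and uses only the marginal rates of substitution met along its path. That of Section 3 allows income effects, but it uses the announced utility functions themselves, may proceed by jumps, and comes with no useful bound on its speed. We do not know whether its small reserve, or the prior knowledge of $\eta$ and $K$, can be dispensed with. Nor do we know whether the rate of Proposition 3 can be attained with exact balance at all dates when $m<n$.
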